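# Protecting the Herd: When Added Information Cannot Harm Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential social learning, extra information changes what early agents do, and so it can harm those who learn from them. We determine when this cannot happen. Agents are Bayesian, observe all earlier actions, and face commonly known finite decision problems without redundant actions.

For two states we give three characterizations. First, learning from an action preserves convexity of continuation values if and only if the agent's signal satisfies a hazard-type condition, which we call regularity. This answers a question of Arghal, He, Saeedi Bidokhti and Sarkar for planners whose menus and payoffs may vary across agents. Gaussian signals are regular; informative but imperfect binary signals are not. Second, replacing a regular signal by another makes the action history more informative at every prior if and only if the two are ranked in a two-sided mean residual life order. Third, we characterize the signals that protect agents from every mediator. They include all signals whose log-likelihood ratio has a log-concave density. If each agent has a fresh signal of this kind, then no additional information, public or private, lowers any agent's ex ante payoff. In particular, a floor on Gaussian precision protects every agent from every biased planner.

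With three or more states and nondegenerate payoffs, no informative signal with mutually absolutely continuous laws preserves convexity.

## 1 Introduction

Recommendation systems and language models supply much of what people know, and the same people also learn from one another's choices. Arghal, He, Saeedi Bidokhti and Sarkar (2026), henceforth AHSS, model this with a planner who sets the precision of each agent's binary signal. Their analysis of an altruistic planner rests on convexity of his value in the public belief. They close with two problems: to find the most general class of signals for which convexity holds, and to keep a biased planner from lowering welfare.

Both problems turn on a more basic question. When is more information good for a society that learns from actions?

Suppose diners choose in turn whether to try a restaurant that is equally likely to be good or bad. Each has a private impression that is right with probability $0.7$, and follows it when indifferent. Late diners then err with probability about $9/58\approx0.155$. Now let a platform publish, at the outset, an honest review that is right with probability $0.71$. Everyone follows the review, and everyone errs with probability $0.29$. The platform took no information away, yet it nearly doubled the error. This effect goes back to Bikhchandani, Hirshleifer and Welch (1992).

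Public information displaces private information in any herding model, so one might expect such examples for all signals. We show that there are none when the diners' impressions are Gaussian. This remains true if the platform knows the restaurant's quality, addresses diners privately, and wants them to choose badly.

**Contributions and Outline.** The first three contributions concern two states.

1. **The Exact Class for Convexity.** A signal preserves convexity if and only if two explicit ratios are monotone (Theorem 1). These signals form the largest class containing the null signal for which the altruistic value is convex under all agent-specific menus and payoffs (Theorem 2).
2. **A Blackwell Theorem for Herds.** We find exactly which replacements of such a signal make every action history more informative (Theorem 3). This yields the phase structure of optimal altruistic policies (Corollary 4).
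3. **Protection from Arbitrary Mediators.** We characterize the signals for which a mediator who only adds information, without seeing the recipient's own signal, cannot harm anyone (Theorem 5). Log-concavity suffices (Theorem 6). Gaussian precision floors therefore protect every agent, and raising any agent's Gaussian precision weakly benefits all agents (Corollary 7).
4. **An Impossibility Beyond Two States.** With a third state and nondegenerate payoffs, preservation of convexity fails for every informative signal that never rules out a state (Theorem 9).

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat altruistic and biased planners, and Section 6 treats larger state spaces. Proofs are in the appendix.

## 2 Related Work

**Social Learning.** The model is due to Banerjee (1992) and Bikhchandani et al. (1992). Smith and Sørensen (2000) treat general signals. Smith, Sørensen and Tian (2021) use log-concavity of the log-likelihood ratio density to prove posterior monotonicity and contrarianism, and we borrow that hypothesis from them. Their planner dictates the agents' decision rules, which makes his value convex for any signal. Krishnamurthy (2012) shows that value functions can lose this shape when agents act selfishly.

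The closest work on comparing signals is Sato and Shimizu (2026). They show that a Blackwell improvement can harm later agents. For finite signals, they prove that it helps if a mixture of full and no information lies between the two signals, and also in generic binary environments. Their main order permits duplicate actions, which can serve as messages. We exclude duplicates and obtain comparisons for continuous signals that are never conclusive.

**Information Design.** In Arieli, Gradwohl and Smorodinsky (2023), a sender designs the agents' common signal. In Brandl, Huang and Jain (2026), a planner controls transfers and disclosure of the history. Our mediator leaves the history and the agents' own signals intact and adds arbitrary information, as in the expansions of Bergemann and Morris (2016).

**Preservation of Convexity.** Combining a one-step comparison with preservation of convexity is a standard method in option pricing (Bergman, Grundy and Wiener, 1996; El Karoui, Jeanblanc-Picqué and Shreve, 1998). Ekström and Tysk (2007) show that preservation is rare in multidimensional jump models. Bayraktar and Wang (2026) apply the method to posteriors from directly observed samples. Here the observed experiment itself changes with the belief. For the mean residual life order, see Shaked and Shanthikumar (2007, §2.A). Theorem 6 is a relative of the closure of that order under convolution with increasing-hazard-rate laws.

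## 3 Social Learning Model

The state is $\omega\in\{G,B\}$, with prior $b_1=\mathbb P(\omega=G)\in(0,1)$. A *signal* is a pair $\mu=(P_G,P_B)$ of laws on a standard Borel space. Its likelihood ratio is $L=dP_G/dP_B\in[0,\infty]$, and its *mirror* is $(P_B,P_G)$. It is *null* if $P_G=P_B$ and *perfect* if the two laws are mutually singular.

We write $\mu\otimes\xi$ for a pair of conditionally independent signals. The *Gaussian signal of precision* $\tau$ is $\mathbf 1\{\omega=G\}+N(0,1/\tau)$. Its log-likelihood ratio has law $N(\pm\tau/2,\tau)$.

### 3.1 Agents' Decision Problems

Agent $i=1,2,\dots$ has a commonly known decision problem $D_i$ with payoff $u_i(a,\omega)$. There are finitely many actions, at least two, and each is uniquely optimal at some belief. Her choice is thus governed by finitely many cutoffs on her posterior odds. Let $v_i(b)$ be her maximal expected payoff at belief $b$. The *matching problem* has two actions and payoff $\mathbf 1\{a=\omega\}$. Up to normalization, it is the problem of AHSS.

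She observes the history $\mathcal H_i=(a_1,\dots,a_{i-1})$ and a conditionally independent signal, and takes an optimal action. Ties are broken by an arbitrary fixed rule depending on her signal and the public belief $b_i=\mathbb P(\omega=G\mid\mathcal H_i)$.

Let $\mathcal C$ be the set of continuous convex functions on $[0,1]$. For an agent with signal $\mu$ and problem $D$, define
$$T_{\mu,D}f(b)=\mathbb E[f(b_{i+1})\mid b_i=b].$$
We omit $D$ for the matching problem.

The belief $b_{i+1}$ is an average of posteriors at which $a_i$ is optimal, so $a_i$ is optimal at $b_{i+1}$ too. Therefore
$$\mathbb E\,u_i(a_i,\omega)=\mathbb E\,v_i(b_{i+1}).\tag{1}$$

"More informative" always means weakly so, in the sense of Blackwell (1953). At a fixed interior prior, this is equivalent to a higher expectation of $f(\text{posterior})$ for every $f\in\mathcal C$. By (1), making every history more informative makes every agent weakly better off.

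### 3.2 The Planner's Problem

**Altruistic Planner.** After observing $\mathcal H_i$, the planner publicly selects agent $i$'s signal $\mu_i$ from a menu $M_i$, at cost $\beta_i(\mu_i)\ge0$. Payoffs and costs are uniformly bounded. For a discount factor $\delta\in[0,1)$, his value is
$$V_A^*(b_1)=\sup\ \mathbb E\sum_{i\ge1}\delta^{i-1}\big[u_i(a_i,\omega)-\beta_i(\mu_i)\big].$$

**Biased Planner.** We leave his objective arbitrary and describe only his means. Agent $i$ has her own signal $s_i$, with a fixed structure $\mu_i$. A *mediator* also sends her a message $Y_i$, and she takes any best reply to $(\mathcal H_i,Y_i,s_i)$. Any randomization of hers is included in $Y_i$. The joint law of the state, signals and messages is subject to one condition:

> *Freshness.* Given $\omega$, the signal $s_i$ has the law specified by $\mu_i$ and is independent of $(Y_1,\dots,Y_i,s_1,\dots,s_{i-1})$.

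**Remark 1.** AHSS assume that the planner knows no more than the agents, cannot select or distort evidence, and acts observably. A mediator needs none of these restrictions. His messages may depend on the state and on all earlier signals, and may be shared with any set of agents. We do assume that agents know the joint law, as they would under commitment or in equilibrium. Welfare is evaluated ex ante.

## 4 Convexity and Optimal Altruistic Policies

For a signal $\mu$ and $k>0$, put
$$c_\mu(k)=P_G(L>k)-kP_B(L>k),\qquad J_\mu=\{k>0:c_\mu(k)>0\}.$$
Up to scale, $c_\mu(k)$ is the value of an optional bet that wins $1$ in state $G$ and loses $k$ in state $B$, for someone who sees the signal. The set $J_\mu$ is an open interval with left endpoint $0$.

**Definition 1.** A signal is *regular* if both it and its mirror satisfy:

> **(R)** On $J_\mu$, the law of $L$ under $P_B$ has a density $g$ for which $k^2g(k)/c_\mu(k)$ is nondecreasing.

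Null and perfect signals are regular. Theorems 5 and 6 below show that Gaussian signals are regular as well.

**Theorem 1.** *For any signal $\mu$, the following are equivalent.*

*(A) $\mu$ is regular.*

*(B) $T_{\mu,D}$ maps $\mathcal C$ into $\mathcal C$ for every decision problem $D$.*

*(C) $T_\mu$ maps $\mathcal C$ into $\mathcal C$.*

The proof is in Appendix A.2. No smoothness is assumed: convexity itself forces the density to exist.

**Theorem 2.** *If all menus consist of regular signals, then $V_A^*$ is convex.*

*Conversely, let $\mu$ be irregular. Then $V_A^*$ is nonconvex in some problem with agent-specific menus and payoffs that uses only $\mu$ and the null signal. It is also nonconvex in some problem with agent-specific menus in which all agents face the matching problem, agent 1 receives $\mu$, and the value from agent 2 onward is convex.*

The proof is in Appendix A.3.

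**Remark 2.** If a regular signal is not null, then $L$ has no atom in $(0,\infty)$ (Lemma 11). Binary symmetric signals of precision $q\in(1/2,1)$ are therefore irregular. Indeed, the convexity theorem of AHSS (their Theorem 2) fails as stated when costs are steep; see Appendix A.8. Its proof transfers a policy between priors and updates as though each action revealed the signal, which is not so in a cascade.

We next ask which changes of signal help a herd. Recall that $\nu$ is more informative than $\mu$ exactly when $c_\nu\ge c_\mu$.

**Definition 2.** Write $\nu\succeq\mu$ if $c_\nu/c_\mu$ is nondecreasing on $J_\mu$, and the same holds for the two mirrors.

The ratio tends to $1$ as $k\to0$. Thus a single decision maker needs it to stay above $1$, while Definition 2 asks that it never fall. When neither signal is ever conclusive, monotonicity of the ratio says that $\mathbb E_B[L-k\mid L>k]$ is larger under $\nu$. This is the mean residual life order.

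**Theorem 3.** *Let $\mu$ be regular and $\nu$ arbitrary. The following are equivalent.*

*(A) $\nu\succeq\mu$.*

*(B) For every prior and all decision problems, giving every agent $\nu$ instead of $\mu$ makes every history more informative, and hence every agent weakly better off.*

*(C) In the matching problem, at every prior, the first action is more informative under $\nu$ than under $\mu$.*

For regular menus, these results give a phase structure of the kind AHSS describe.

**Corollary 4.** *Suppose all agents face the matching problem, with a common cost function and a common menu of regular signals that contains the null signal at zero cost.*

*(A) Buying nothing forever is optimal exactly on a set $[0,d_-]\cup[d_+,1]$, where $d_-\le1/2\le d_+$.*

*(B) If the perfect signal is available, the beliefs at which it is optimal form a closed interval, possibly empty.*

*(C) If $\nu$ is the unique myopically optimal signal at $b$, then no other $\mu\preceq\nu$ on the menu is optimal at $b$.*

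Both results are proved in Appendix A.4. The planner stops at extreme beliefs, buys certainty on a single interval, and on an ordered menu invests at least as much as a myopic planner.

## 5 Protection from Biased Planners

For $t\ge0$, define
$$h_t(k)=P_G(L>k)-(1+t)\,kP_B(L>k).\tag{2}$$
Suppose the public odds of $B$ against $G$ are $k$, and an agent faces the matching problem. Up to scale, $h_t(k)$ is what an observer earns by betting on $G$ whenever the agent chooses $G$, with a gain of $1$ and a loss of $1+t$.

**Definition 3.** A signal is *protective* if both it and its mirror satisfy:

> **(P)** Whenever $t>0$ and $h_t(k)>0$, there is a $\lambda$ such that $h_t(j)\ge h_t(k)+\lambda(j-k)$ for all $j>0$.

**Theorem 5.** *Protective signals are regular. Moreover:*

*(A) Suppose every agent's own signal is protective. For every prior, all decision problems and every mediator, each history is more informative than it is without the mediator. Each agent's expected payoff is at least as high.*

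*(B) Suppose agent 1 faces the matching problem and her signal is not protective. At some prior, a binary message to her strictly harms a second agent who has a null signal and a suitable two-action problem. Here agent 1 breaks ties as she would if the message were public.*

The proof is in Appendix A.5. From an observer's viewpoint, a message randomizes the odds $k$ without raising their mean. Condition (P) says that this cannot lower the value of a profitable bet. Regularity then carries the gain to all later dates.

A familiar hypothesis implies (P).

**Theorem 6.** *Suppose $Z=\log L$ is finite and has a density in both states. If $z\mapsto P_B(Z>z)$ and $z\mapsto P_G(Z<z)$ are log-concave, then the signal is protective. This holds in particular if $Z$ has a log-concave density.*

Examples include Gaussian signals and private beliefs with a symmetric beta distribution. Another is a shift of logistic noise, for which $Z$ has a truncated exponential density. Protection is therefore possible even with bounded signals, under which society can herd on the wrong action.

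We can now give a regulation of the kind AHSS ask for.

**Corollary 7.** *Suppose a planner gives agent $i$ a Gaussian signal with fresh noise and precision $\tau_i\ge\tau_i^0$, where the floors $\tau_i^0>0$ are fixed. His choice may depend on the state and on earlier signals and actions. Agent $i$ observes $\tau_i$, though others need not. Then every agent is at least as well off as when all precisions equal their floors.*

The bound is attained by a planner who always supplies the floor. Taking deterministic $\tau_i$ gives a comparative static for the standard Gaussian herding model: raising any agent's precision weakly benefits every agent.

**Remark 3.** Freshness cannot be dropped from Theorem 5(A). A mediator who sees both the state and a Gaussian signal can split its likelihood ratio to $k_1$ or $k_2$ whenever it lies in $(k_1,k_2)$. This replaces $c_\mu$ by its chord on that interval. The ratio in Definition 2 then rises and returns to $1$. By Theorem 3, the first action fails to be more informative at some prior.

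If precision measures an amount of independent evidence, the Gaussian family is the only one to which the theory applies at all precisions.

**Proposition 8.** *Let $(\mu_\tau)_{\tau>0}$ have finite log-likelihood ratios. Suppose $\log L$ has the same laws under $\mu_{\sigma+\tau}$ as under $\mu_\sigma\otimes\mu_\tau$, for all $\sigma,\tau>0$. If every $\mu_\tau$ is regular, then each is null or equivalent to a Gaussian signal.*

Theorem 6, Corollary 7 and Proposition 8 are proved in Appendix A.6.

## 6 Beyond Two States

AHSS conjecture that their qualitative results extend to general losses and larger state spaces. Theorem 1 shows that general losses are no obstacle to preserving convexity. A third state is an obstacle. Define $T_{\mu,D}$ as before, now on the simplex of beliefs.

**Theorem 9.** *Let the state space be finite, with at least three states. Let $D$ be a finite decision problem in which each state has a unique optimal action and no action is optimal in all states. Let $\mu=(P_\omega)$ consist of mutually absolutely continuous laws that are not all equal. Under any tie-breaking rule, there are states $j\ne l$ and $\theta>0$ such that $T_{\mu,D}f$ is nonconvex for $f(b)=|b(j)-\theta b(l)|$.*

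The proof is in Appendix A.7. This $f$ is the value of a two-action problem. Hence, at some prior, a public binary signal released before agent 1 strictly harms an uninformed successor with that problem. The first construction in Appendix A.3 also gives a nonconvex planner's value.

## 7 Conclusion

With two states, whether added information can harm a herd depends on the agents' own signals. Regularity is the exact condition for preserving convexity, and (P) is the exact condition for protection from mediators. Gaussian signals satisfy both. In this model, a regulator who secures each agent a fresh Gaussian source and the full action history guarantees her the unmediated payoff, without monitoring any message.

Our necessity results allow successors to have different signals or payoffs. With identical agents, an irregular signal can still give a convex value. One example is a signal that either reveals the state or, with a state-independent probability, says nothing. We do not characterize convexity in that narrower setting. Nor do we treat privately known preferences or partial observation of the history.

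## A Proofs

### A.1 Preliminaries

Represent a belief by weights $(x,y)$ on $G$ and $B$. Extend functions of the belief by $f(x,y)=(x+y)f(x/(x+y))$, with $f(0,0)=0$. Convexity on $(0,1)$, joint convexity on $(0,\infty)^2$, and convexity of $k\mapsto f(1,k)$ are then equivalent. If $P_\omega(a)$ is the probability of action $a$ at belief $(x,y)$, then
$$T_{\mu,D}f(x,y)=\sum_a f\big(xP_G(a),\,yP_B(a)\big).$$

This operator is linear, fixes affine functions, and does not increase the supremum norm on $[0,1]$. For $f\in\mathcal C$, the image lies between $f$ and its chord, so it is continuous at $0$ and $1$.

Define the *hinges* $f_\theta(x,y)=(x-\theta y)^+$ for $\theta>0$. Every $f\in\mathcal C$ is a uniform limit of affine functions plus nonnegative combinations of hinges. So it suffices to check preservation of convexity, and inequalities between operators, on hinges.

We drop the subscript $\mu$ when it is clear. The function $c(k)=\max_S[P_G(S)-kP_B(S)]$ is convex, and $c(0+)=1$. Its one-sided derivatives are $-P_B(L\ge k)$ and $-P_B(L>k)$. Thus $c''$ is the law of $L$ under $P_B$, restricted to $(0,\infty)$.

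In the matching problem at belief $(1,k)$, the agent chooses $G$ on a set $S_k$ with $\{L>k\}\subseteq S_k\subseteq\{L\ge k\}$. Put
$$m(k)=kP_B(S_k),\qquad h_t=c-tm.$$
Then $-m(k)/k$ is a subgradient of $c$ at $k$. Each tie-breaking rule gives a *version* of $h_t$. Equation (2) is the version with $S_k=\{L>k\}$. All versions agree if $L$ has no atom in $(0,\infty)$.

**Lemma 10.** *(a) For $t\ge0$, $T_\mu f_{1+t}(1,k)=h_t(k)^+$.*

*(b) If $D$ has cutoffs $\eta_1<\dots<\eta_r$ on the posterior odds of $G$, then*
$$T_{\mu,D}f_\theta(x,y)=\max_j\,T_\mu f_{\theta/\eta_j}(x,\eta_jy),$$
*where ties in the $j$th term are broken as they are at the cutoff $\eta_j$.*

*Proof.* (a) Action $G$ contributes $(P_G(S_k)-(1+t)kP_B(S_k))^+=h_t(k)^+$. Action $B$ contributes zero, because $L\le k$ whenever it is chosen.

(b) Higher actions are chosen at higher values of $L$. Among actions that occur, those with $xP_G(a)-\theta yP_B(a)>0$ therefore form an upper set. So the left side is the maximum of $xP_G(A)-\theta yP_B(A)$ over upper sets $A$ of actions. By the same argument, the $j$th term on the right is the maximum over three sets: the empty set, the full set, and the actions above $\eta_j$. ∎

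For $\theta<1$ we have
$$f_\theta(x,y)=x-\theta y+\theta\,(y-x/\theta)^+.\tag{3}$$
These hinges are thus covered by part (a) applied to the mirror.

### A.2 Proof of Theorem 1: Preservation of convexity

Suppose $c''$ has a density $g$ on $J$, and that $w=k^2g/c$ has locally bounded variation. Then $h_t=c+tkc'$ and $h_t'=(1+t)c'+twc/k$ on $J$. Differentiating again and using $c''=wc/k^2$ gives an identity between measures on $J$:
$$h_t''=\frac{w}{k^2}\,h_t\,dk+\frac{tc}{k}\,dw.\tag{4}$$

**Lemma 11.** *(a) If, for some version, $h_t^+$ is convex for every $t>0$, then (R) holds.*

*(b) If $\mu$ is regular, then either $\mu$ is null or $L$ has no atom in $(0,\infty)$. In both cases $h_t^+$ is convex for every $t\ge0$ and does not depend on the version.*

*Proof.* (a) Let $I$ be an open interval with compact closure in $J$. Since $0\le m(k)\le k$, we have $h_t>0$ on $I$ for small $t>0$. For such $t$, the function $h_t$ is convex on $I$.

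Hence $m=(c-h_t)/t$ is a difference of convex functions on $I$. It is therefore locally Lipschitz, with a derivative of locally bounded variation. Since $-m/k$ is a continuous selection of subgradients, $c'=-m/k$. It follows that $g$ exists on $J$, that $w$ has locally bounded variation, and that (4) holds.

For small $t$, the left side of (4) is a nonnegative measure on $I$. So the singular part of $dw$ is nonnegative. Let $\dot w$ be the density of its absolutely continuous part. For almost every $k\in J$, and every rational $t>0$ with $h_t(k)>0$, dividing (4) by $t$ gives
$$\frac{w(k)}{k^2}\Big(\frac{c(k)}t-m(k)\Big)+\frac{c(k)}k\,\dot w(k)\ge0.$$
Let $t$ increase to $c(k)/m(k)\in(0,\infty]$. The first term tends to zero, so $\dot w(k)\ge0$. Thus $dw\ge0$, which is (R).

(b) For a null signal, $h_t(k)^+=(1-(1+t)k)^+$ in every version.

Otherwise $c(1)>0$ for both $\mu$ and its mirror. Condition (R) for $\mu$ then excludes atoms of $L$ in $(0,1]$, and (R) for the mirror excludes atoms in $[1,\infty)$. Hence $h_t$ is continuous and independent of the version. By (4), it is convex on each component of the open set $\{h_t>0\}\subseteq J$. So the continuous function $h_t^+$ has a local supporting line at every point, the zero line serving where it vanishes. Such a function is convex. ∎

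Now assume (A). By Lemma 11(b), Lemma 10(a) and (3), $T_\mu f_\theta$ is convex for all $\theta$ and does not depend on tie-breaking. By Lemma 10(b), $T_{\mu,D}f_\theta$ is a maximum of convex functions. This proves (B), which contains (C).

Finally, assume (C). Lemma 10(a) shows that $h_t^+$ is convex for both $\mu$ and its mirror. Lemma 11(a) gives (A). ∎

### A.3 Proof of Theorem 2: Altruistic value

With horizon $N$, the values satisfy $V_{N+1}=0$ and
$$V_i=\sup_{\mu\in M_i}\big[-\beta_i(\mu)+T_{\mu,D_i}(v_i+\delta V_{i+1})\big],$$
by (1). A bounded supremum of functions in $\mathcal C$ is convex and lower semicontinuous on $[0,1]$, so it belongs to $\mathcal C$. Theorem 1 and backward induction give $V_1\in\mathcal C$. As $N\to\infty$, these values converge uniformly to $V_A^*$.

Conversely, let $\mu$ be irregular. After interchanging the states if necessary, (R) fails for $\mu$. By Lemmas 10(a) and 11(a), $T_\mu f_\theta$ is nonconvex for some $\theta>1$. In both constructions below, menus are singletons, costs are zero, and agent 1 has signal $\mu$ and the matching problem.

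For the first construction, give every later agent the null signal and an optional bet that wins $1$ in $G$ and loses $\theta$ in $B$. Then
$$V_A^*=T_\mu v_1+\frac{\delta}{1-\delta}\,T_\mu f_\theta,$$
which is nonconvex for $\delta$ near $1$.

For the second, let all agents face the matching problem. In state $G$, agent 2's signal reveals the state with probability $1-1/\theta$. In all other cases it is silent. Her payoff at $(x,y)$ is
$$x(1-1/\theta)+\max(x/\theta,y)=x(1-1/\theta)+y+f_\theta(x,y)/\theta.$$
Give later agents null signals. By (1), they earn the same expected payoff as agent 2. The value from agent 2 onward is then convex. But $V_A^*$ differs by an affine function from $T_\mu v_1+\frac{\delta}{\theta(1-\delta)}T_\mu f_\theta$, which is nonconvex for $\delta$ near $1$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4: Comparison and policies

**Lemma 12.** *Let $\mu$ be regular. If $c_\nu/c_\mu$ is nondecreasing on $J_\mu$, then $(h^\nu_t)^+\ge(h^\mu_t)^+$ for all $t\ge0$ and all versions. Conversely, if this inequality holds for all $t>0$ in some versions, then the ratio is nondecreasing on $J_\mu$.*

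*Proof.* By (R), $c_\mu$ is continuously differentiable on $J_\mu$. Suppose the ratio is nondecreasing. It starts at $1$, so $c_\nu\ge c_\mu$. Taking one-sided logarithmic derivatives gives, for every version,
$$m_\nu/c_\nu\le m_\mu/c_\mu\quad\text{on }J_\mu.\tag{5}$$
Since $h_t=c\,(1-tm/c)$, we obtain $h_t^\nu\ge h_t^\mu$ wherever $h^\mu_t>0$.

Conversely, fix $k\in J_\mu$. Every $t>0$ with $h^\mu_t(k)>0$ also has $h^\nu_t(k)>0$. This gives $c_\nu(k)>0$ and (5). The locally Lipschitz function $\log(c_\nu/c_\mu)$ thus has a nonnegative derivative almost everywhere on $J_\mu$. ∎

Combining Lemmas 10 and 12 with (3), we find that for regular $\mu$ and any tie-breaking,
$$\nu\succeq\mu\quad\Longrightarrow\quad T_{\nu,D}f\ge T_{\mu,D}f\quad\text{for all $D$ and all }f\in\mathcal C.\tag{6}$$

**Lemma 13.** *Let $(b_i^0)$ be the public beliefs generated by regular signals $\mu_1,\mu_2,\dots$. Consider a second process with the same prior and decision problems. Suppose that, conditional on each history with $b_i\in(0,1)$, all of agent $i$'s private information constitutes a signal $\nu\succeq\mu_i$. Then every history is more informative, and every agent is weakly better off, in the second process.*

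*Proof.* We show by induction that $\mathbb Ef(b_i)\ge\mathbb Ef(b^0_i)$ for all $f\in\mathcal C$. Equality holds for $i=1$. For the inductive step,
$$\mathbb Ef(b_{i+1})\ \ge\ \mathbb E\,T_{\mu_i,D_i}f(b_i)\ \ge\ \mathbb E\,T_{\mu_i,D_i}f(b_i^0)\ =\ \mathbb Ef(b^0_{i+1}).$$
The first inequality is (6), applied at each history; beliefs $0$ and $1$ do not move. The second is the induction hypothesis, which applies because $T_{\mu_i,D_i}f\in\mathcal C$ by Theorem 1. The payoff claim follows from (1). ∎

*Proof of Theorem 3.* Lemma 13 shows that (A) implies (B), and (B) contains (C). Under (C), we have $T_\nu f\ge T_\mu f$ for all $f\in\mathcal C$. Lemmas 10(a) and 12, applied to the signals and to their mirrors, give (A). ∎

*Proof of Corollary 4.* Write $V=V_A^*$ and $v(b)=\max(b,1-b)$.

(A) Buying nothing forever yields $v/(1-\delta)$. The difference $V-v/(1-\delta)$ is continuous, nonnegative, and zero at $0$ and $1$. It is convex on each half of $[0,1]$. Its zero set therefore has the stated form.

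(B) Buying the perfect signal yields a constant that is at most $V$. Since $V\in\mathcal C$, equality holds on a closed interval, possibly empty.

(C) A signal $\mu$ yields its myopic reward plus $\delta T_\mu V(b)$. The first term is strictly larger for $\nu$ by assumption. The second is weakly larger by (6). ∎

### A.5 Proof of Theorem 5: Protection from mediators

Under (P), $h_t^+$ has a supporting line at every point, so it is convex. Lemma 11(a) then shows that protective signals are regular.

**Part (A).** We first prove that for protective $\mu$ and any signal $\xi$,
$$\mu\otimes\xi\succeq\mu.\tag{7}$$
Let $\Lambda$ be the likelihood ratio of $\xi$. Fix $k>0$ and put $K=k/\Lambda$. In state $G$, $K$ takes values in $[0,\infty)$, and
$$\mathbb E_GK=k\,\mathbb P_B(\Lambda>0)\le k.$$

Use version (2), extended continuously by $h_t(0)=1$. Condition on $\Lambda$, and in the state-$B$ term change measure on $\{0<\Lambda<\infty\}$. This gives
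$$h_t^{\mu\otimes\xi}(k)=\mathbb E_G\,h_t^\mu(K).\tag{8}$$

Suppose $t>0$ and $h_t^\mu(k)>0$, and take $\lambda$ from (P). Since $h_t^\mu\le1$ on $(0,\infty)$, we must have $\lambda\le0$. Hence
$$h_t^{\mu\otimes\xi}(k)\ge h_t^\mu(k)+\lambda(\mathbb E_GK-k)\ge h_t^\mu(k).$$
The same argument applies to the mirrors, and Lemma 12 yields (7).

Now fix a mediator, and a history $\mathcal H_i$ of positive probability with $b_i\in(0,1)$. Here $b_i$ conditions on actions only. The laws of $Y_i$ given this history and each state form a signal $\xi$. The history is a function of earlier signals and messages. By freshness, the conditional structure of $(s_i,Y_i)$ is therefore $\mu_i\otimes\xi$. Part (A) follows from (7) and Lemma 13.

**Part (B).** We prove the contrapositive. Suppose no such harm is possible, and let $h_t$ be the version given by agent 1's tie-breaking rule. Fix $t>0$ and $k$ with $h_t(k)>0$. Take $0<k_1<k<k_2$, and probabilities $\pi_1,\pi_2$ with $\pi_1k_1+\pi_2k_2=k$.

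At the prior $(1,k)$, send agent 1 the message $j\in\{1,2\}$ with probability $\pi_j$ in state $G$ and $\pi_jk_j/k$ in state $B$. After message $j$, she acts as at the public belief $(1,k_j)$.

Give agent 2 the null signal and the bet with value $f_{1+t}$. She sees only $a_1$. Her unnormalized payoff is $(\pi_1h_t(k_1)+\pi_2h_t(k_2))^+$ with the mediator and $h_t(k)>0$ without him. Since she is not harmed,
$$\pi_1h_t(k_1)+\pi_2h_t(k_2)\ge h_t(k).$$
Thus every chord slope of $h_t$ to the left of $k$ is at most every chord slope to the right. Any $\lambda$ between the two sets of slopes gives a supporting line at $k$.

The same holds for the mirror, so the signal is regular by Lemma 11(a). If it is not null, then $L$ has no atom in $(0,\infty)$ by Lemma 11(b). Our version then agrees with (2), and the signal is protective. If it is null, (P) holds with the line $j\mapsto1-(1+t)j$. ∎

### A.6 Proofs of Theorem 6, Corollary 7 and Proposition 8: Log-concave and Gaussian signals

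*Proof of Theorem 6.* The hypothesis is unchanged by mirroring, so it suffices to prove (P) for $\mu$. Let $\bar F(k)=P_B(L>k)$, so that $J=\{\bar F>0\}$. On $J$, the function $\rho(k)=kg(k)/\bar F(k)$ is the hazard rate of $Z$ at $\log k$. By log-concavity we may take it to be nondecreasing.

The function $h_t$ is locally absolutely continuous, vanishes outside $J$, and tends to zero as $k\to\infty$. Almost everywhere on $J$,
$$h_t'(k)=-\bar F(k)\,\big[1+t-t\rho(k)\big].$$

Let $\kappa\in[0,\infty]$ be the right endpoint of the initial part of $J$ on which the bracket is positive. On $(0,\kappa)$, both $\bar F$ and the bracket are positive and nonincreasing. So $h_t$ is decreasing and convex there. On $[\kappa,\infty)$, $h_t$ is nondecreasing, and hence nonpositive.

If $h_t(k)>0$, then $k<\kappa$. A tangent at $k$ has negative slope and lies below $h_t$ up to $\kappa$, by convexity. Beyond $\kappa$ the tangent decreases while $h_t$ does not. This proves (P).

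For the last claim, the densities of $Z$ in the two states differ by the factor $e^z$. If one is log-concave, so is the other. Log-concave densities have log-concave tails (Bagnoli and Bergstrom, 2005). ∎

*Proof of Corollary 7.* Give agent $i$ a fresh Gaussian signal $s_i$ of precision $\tau_i^0$. Let her message contain $\tau_i$, any earlier precisions she observes, and a second Gaussian signal of precision $\tau_i-\tau_i^0$ with independent noise. The precision-weighted mean of the two signals is Gaussian of precision $\tau_i$ and is sufficient for the pair. This mediator reproduces the planner's process, so Theorems 5 and 6 apply. ∎

*Proof of Proposition 8.* For a regular signal, $h_t^+$ is convex and bounded on $(0,\infty)$, and hence nonincreasing. So $\{k\in J:m(k)/c(k)<1/t\}$ is an initial interval for every $t>0$. Thus $m/c=-d\log c/d\log k$ is nondecreasing, and $z\mapsto c(e^z)$ is log-concave.

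Fix $\tau$, and let $Z_n$ and $c_n$ belong to $\mu_{\tau/n}$. In each state, the law of $Z_1$ is the $n$-fold convolution of the law of $Z_n$. We use two standard facts about such convolution roots (Feller, 1971, Ch. XVII):

- $P(|Z_n|>\varepsilon)=O(1/n)$ for every $\varepsilon>0$.
- If this probability is $o(1/n)$ for every $\varepsilon>0$, then $Z_1$ is normal, possibly degenerate.

We have $c_n(e^{-\varepsilon})\ge1-e^{-\varepsilon}$ and $c_n(e^\varepsilon)\le P_G(Z_n>\varepsilon)=O(1/n)$. By log-concavity,
$$(1-e^{-\varepsilon})\,P_G(Z_n>4\varepsilon)\le c_n(e^{3\varepsilon})\le\frac{c_n(e^\varepsilon)^2}{c_n(e^{-\varepsilon})}=O(n^{-2}).$$
The mirror gives $P_G(Z_n<-4\varepsilon)\le P_B(Z_n<-4\varepsilon)=O(n^{-2})$. So $Z_1$ is normal in state $G$. The identity $\mathbb E_Ge^{-Z_1}=1$ forces its mean to be half its variance. This identifies a Gaussian or null signal. ∎

### A.7 Proof of Theorem 9: Three or more states

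Suppose $T_{\mu,D}f$ is convex for every $f$ of the stated form. Represent beliefs by positive weight vectors $x$, and extend functions homogeneously as before. Let $\alpha_\omega(x)$ be the law of the action in state $\omega$, and put
$$\Delta_{jl}(x)=\|\alpha_j(x)-\alpha_l(x)\|_1.$$

For $f(x)=|x_j-\theta x_l|$, we have
$$T_{\mu,D}f(x)=\|x_j\alpha_j(x)-\theta x_l\alpha_l(x)\|_1\le x_j+\theta x_l.$$
As a function of any third coordinate, this is convex and bounded on $(0,\infty)$, and hence nonincreasing. Taking $\theta=x_j/x_l$ shows that $\Delta_{jl}$ is nonincreasing in every coordinate other than $x_j$ and $x_l$.

Take any two states with different optimal actions and call them $1$ and $2$. Let $3$ be another state. Fix $r>0$, and put $x^\varepsilon=(1,r,\varepsilon,\dots,\varepsilon)$ for $\varepsilon<\min(1,r)$. By the monotonicity just proved,
$$\Delta_{13}(x^\varepsilon)\le\Delta_{13}(1,\varepsilon,\varepsilon,\dots,\varepsilon).$$

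At the belief on the right, the posterior tends to certainty of state $1$ as $\varepsilon\to0$. By mutual absolute continuity, this holds almost surely in every state. The action is then eventually the one optimal in state $1$, so $\Delta_{13}(x^\varepsilon)\to0$. In the same way $\Delta_{23}(x^\varepsilon)\to0$. The triangle inequality gives $\Delta_{12}(x^\varepsilon)\to0$.

Put $\varphi(r)=\max_a[u(a,1)+ru(a,2)]$ and $R=dP_2/dP_1$. Since the agent acts optimally, dominated convergence shows that her unnormalized payoff at $x^\varepsilon$ tends to $\mathbb E_1\varphi(rR)$. Computed from the laws of her action, the same payoff is at most
$$\varphi(r)+O\big(\Delta_{12}(x^\varepsilon)\big)+O(\varepsilon).$$
Hence $\mathbb E_1\varphi(rR)\le\varphi(r)$ for every $r>0$.

The optimal actions in states $1$ and $2$ differ, so the convex piecewise linear function $\varphi$ has a kink at some $r>0$. Some supporting line touches $\varphi$ only at that point. Since $\mathbb E_1R=1$, the inequality forces $R=1$ almost surely. That is, $P_1=P_2$.

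So any two states with different optimal actions have the same law. Two states with the same optimal action both differ in optimal action from some third state. All the laws are therefore equal, a contradiction. ∎

### A.8 The example in Remark 2

In the model of AHSS, take $C=1$, baseline precision $p\in(1/2,1)$ and $\delta\in(0,1)$. Let the cost be $\beta(q)=K(q-p)$ for $q\ge p$. Payoffs there are $0$ for a correct action and $-1$ otherwise. Put $W(b)=-(1-b)/(1-\delta)$ and $\varepsilon=1/(K(1-\delta))$, with $K$ large enough that $p+\varepsilon<1$.

At belief $p+\varepsilon$, making an action informative costs at least $K\varepsilon=1/(1-\delta)$. Never investing is therefore optimal, and $V_A^*(p+\varepsilon)=W(p+\varepsilon)$.

At belief $p$, suppose the planner always supplies precision $p$. Every agent errs with probability at most $1-p$. Under the tie-breaking rule of AHSS, agent 1 reveals her signal, so agent 2 errs with probability $(1-p)^2(1+2p)$. Hence
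$$V_A^*(p)\ge W(p)+\gamma,\qquad\gamma=\delta p(1-p)(2p-1)>0.$$

The chord slope of $V_A^*$ on $[p,p+\varepsilon]$ is thus at most $1/(1-\delta)-\gamma/\varepsilon$, which tends to $-\infty$ as $K\to\infty$. Since $V_A^*(0)=0$, the chord slope on $[0,p]$ is at least $-1/(1-\delta)$. So $V_A^*$ is not convex for large $K$. ∎
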